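# Representation theorems and Farkas-type results for generalized fractional programming problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which functions arise by minimizing a maximum of linear ratios with positive denominators over the fibres of a polytope. A function on an open convex set has this form on every polytope in its domain if and only if it is locally Lipschitz and semistrictly quasiconvex, and its sublevel sets in each such polytope are described by linear inequalities whose coefficients are piecewise polynomial in the level. For descriptions by $m$ inequalities of degree $d$ without auxiliary variables, $md$ ratios suffice, and this bound is sharp. We also treat arbitrary Lipschitz semialgebraic quasiconvex functions on a polytope. On every polytope in its interior they have a representation over a compact convex semialgebraic set, exact on any prescribed compact set of levels that avoids finitely many exceptional ones. If the sublevel sets have semidefinite representations of bounded size, this representation can be taken to be a generalized eigenvalue problem. An example shows that exceptional levels do occur. Farkas-type results for these functions follow under a Slater-type condition.

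**Key Words.** Generalized fractional programming, quasiconvex functions, representability, generalized eigenvalue problems, Farkas-type results

## 1 Introduction

Fractional programs are nonconvex, yet much of convex duality remains available for them. Boţ, Hodrea and Wanka [3] characterize, by conjugate functions, the implication

$$x\in X,\ h(x)\leqq 0\ \Rightarrow\ \varphi(x)\ge\lambda$$

when $\varphi$ is a convex function divided by a positive concave one. For a maximum of several ratios there are dual problems [9], Dinkelbach-type algorithms [10] and interior-point methods [6], [15]. In all these works the ratios are given in advance. The reach of the theory therefore depends on the converse question: which functions can be written in fractional form?

We allow auxiliary variables and study the functions

$$\psi(x)=\min\Big\{\max_{1\le i\le p}\frac{u_i}{v_i}:\ (x,u,v)\in K\Big\}, \tag{1}$$

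where $K$ is a compact convex set on which all $v_i$ are positive. If $K$ is a polytope, (1) is a generalized linear fractional program. If $K$ is the projection of the solution set of a linear matrix inequality, it is a generalized eigenvalue problem.

For polytopes we obtain a complete answer (Theorem 3.3). A function $\varphi$ on an open convex set has the form (1) on every polytope in its domain exactly when it is locally Lipschitz, semistrictly quasiconvex, and the test $\varphi(x)\le\lambda$ is, on each such polytope, a linear feasibility problem with coefficients piecewise polynomial in $\lambda$. We also find the worst-case number of ratios. For Lipschitz semialgebraic quasiconvex functions we obtain representations that are exact on compact sets of levels avoiding a fixed finite set (Theorem 4.5). They can be chosen semidefinite if the sublevel sets have semidefinite representations of bounded size. Neither theorem assumes differentiability.

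The difficulty is one of monotonicity. Polynomial dependence on $\lambda$ can always be linearized by equations $z_{k+1}=\lambda z_k$, but such equations are not relaxed when $\lambda$ grows. In (1) the level may enter only through inequalities $u_i\le\lambda v_i$ with $v_i>0$. We construct inequalities of this kind on short intervals of levels, and then join the intervals without increasing the number of ratios.

Similar questions have been studied for other classes of programs. Jeroslow and Lowe [13] characterized mixed-integer linear representability, and Scheiderer [19] showed that not every convex semialgebraic set has a semidefinite representation. For quasiconvex functions, the classical question is Fenchel's problem of convexification by an increasing transformation (see [7], [17]), which already fails for a general linear ratio. Closest to our setting are Agrawal and Boyd [1], who represent quasiconvex programs by families of convex feasibility problems, and Nishioka and Kanno [16], who prove global optimality of KKT points for certain matrix inequalities that are monotone in one variable. We know of no published characterization of the functions (1). Two of our tools have known relatives: Lemma 3.2 uses the subdivision idea behind Bernstein positivity certificates [5], and Lemma 4.1 is in the spirit of Lipschitz stratification [14]. Both are proved directly.

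Section 2 collects the definitions and proves the lemma that joins intervals of levels. Sections 3 and 4 treat the linear and the semialgebraic case. Section 5 derives the Farkas-type results.

## 2 Notations and preliminaries

We write $\mathbb B$ for the closed Euclidean unit ball and $\leqq$ for the componentwise order. The support function of a set $K$ is $\sigma_K$. The conjugate of $f$ is $f^*$, and $f_X^*(x^*)=\sup_{x\in X}\{x^{*T}x-f(x)\}$. For a vector $x$ we put $\hat x=(x,1)$. For a nonempty compact convex set $C$ we put $\widehat C=\{t\hat x:t\ge0,\ x\in C\}$, which is a closed convex cone.

A function $\varphi$ is *quasiconvex* if its sublevel sets are convex. It is *semistrictly quasiconvex* if $\varphi(y)<\varphi(x)$ implies $\varphi(z)<\varphi(x)$ for every $z$ strictly between $x$ and $y$.

A *spectrahedral shadow of size $k$* is a set $\{x:\exists z,\ F(x,z)\succeq0\}$, where $F$ is an affine map into the symmetric $k\times k$ matrices. We use the basic facts of semialgebraic geometry [2]: quantifier elimination, semialgebraic choice, smoothness outside a set of lower dimension, and the inequality $\dim(\overline S\setminus S)<\dim S$. We also need the following known results.

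**Theorem 2.1** ([4]; [3, Theorem 5.5]) Let $X\subseteq\mathbb R^n$ be convex, let $f$ be proper and convex with $\operatorname{dom}f=X$, and let $h:\mathbb R^n\to\mathbb R^l$ have convex components. Assume

$$(CQ)\qquad \exists x'\in\operatorname{ri}(X):\ h_i(x')\le0\text{ if }h_i\text{ is affine, and }h_i(x')<0\text{ otherwise.}$$

Then $f\ge0$ on $\{x\in X:h(x)\leqq0\}$ if and only if $f^*(x^*)+(q^Th)_X^*(-x^*)\le0$ for some $x^*\in\mathbb R^n$ and $q\geqq0$.

**Theorem 2.2**

(a) Spectrahedral shadows are preserved by products, finite intersections, affine images and preimages, closures and dual cones [11].

(b) The closed convex hull of a semialgebraic set of dimension at most one is a spectrahedral shadow [18].

(c) A symmetric matrix polynomial $Q(\lambda)$ of degree at most two is positive semidefinite on $\mathbb R$ if and only if $Q(\lambda)=(I,\lambda I)\,G\,(I,\lambda I)^T$ for some $G\succeq0$ [8].

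Let $U$ be a finite-dimensional space of continuous semialgebraic functions on a compact interval. The cone $U_+$ of its nonnegative members is dual to the convex hull of the curve traced by a basis of $U$. By (a) and (b), it is a spectrahedral shadow.

### General framework

Throughout the paper $X\subseteq\mathbb R^n$ is a nonempty polytope.

**Definition 2.1** A *representation of $\psi:X\to\mathbb R$ by $p$ ratios* is a compact convex set $K\subseteq X\times\mathbb R^p\times(0,\infty)^p$ that projects onto $X$ and satisfies (1). It is *linear*, *semidefinite* or *semialgebraic* if $K$ is, respectively, a polytope, a spectrahedral shadow or a semialgebraic set.

This form covers the usual problems $\min_z\max_i f_i(x,z)/g_i(x,z)$ over a compact convex set. For affine data one takes an affine image of that set. For continuous convex $f_i\ge0$ and continuous concave $g_i>0$ one imposes $f_i\le u_i\le C$ and $c\le v_i\le g_i$, with $C$ large and $c>0$ small.

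Constant functions have linear representations by one ratio, and increasing affine changes of the level preserve all the notions we use. In the lemmas below we therefore assume that $\varphi$ is continuous and $\varphi(X)=[0,1]$. All intervals have positive length.

**Definition 2.2** Let $J\subseteq[0,1]$ be a compact interval. A *local model of $\varphi$ on $J$ with $p$ components* is a compact convex set $Z$ of tuples $(x,A_1,\dots,A_p)$, with $x\in X$ and $A_i:\mathbb R\to\mathbb R$ affine, such that the following holds for some $0<\theta\le\Theta$.

(M1) Every $x\in X$ belongs to a tuple in $Z$ satisfying

$$A_i(\lambda)\ge\min\{\theta(\lambda-\varphi(x)),\ \Theta(\lambda-\varphi(x))\}\qquad(\lambda\in J,\ i=1,\dots,p).$$

(M2) If $(x,A_1,\dots,A_p)\in Z$, $\lambda\in\operatorname{int}J$ and $A_i(\lambda)\ge0$ for all $i$, then $\varphi(x)\le\lambda$.

A local model on $J$ is also a local model on every compact subinterval.

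**Lemma 2.3** Let $J_1,\dots,J_N$ have disjoint interiors and carry local models $Z_1,\dots,Z_N$ with at most $p$ components. Then there is a function $\psi$, represented by $p$ ratios, such that $0\le\psi\le\varphi$ and

$$\psi(x)\le\lambda\ \Rightarrow\ \varphi(x)\le\lambda\qquad\Big(x\in X,\ \lambda\in\bigcup_\nu\operatorname{int}J_\nu\Big). \tag{2}$$

If all $Z_\nu$ are polytopes, spectrahedral shadows or semialgebraic sets, the representing set is of the same kind.

**Proof.** Number the intervals from left to right. We may assume that all models have the same constants $\theta,\Theta$ and, by repeating components, exactly $p$ components. Put $c_\nu=(\theta/\Theta)^\nu$. Let $K$ consist of those $(x,u,v)$ with

$$\theta\le v_i\le\Theta/c_N,\qquad 0\le u_i\le v_i,$$

for which there are tuples $(x,A_1^\nu,\dots,A_p^\nu)\in Z_\nu$, $\nu=1,\dots,N$, such that

$$A_i^\nu(\lambda)\ge c_\nu(\lambda v_i-u_i)\qquad(\lambda\in J_\nu,\ i=1,\dots,p). \tag{3}$$

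It suffices to impose (3) at the endpoints of $J_\nu$. Hence $K$ is compact, convex and of the stated kind.

Fix $x\in X$, put $\mu=\varphi(x)$, and take tuples as in (M1). Choose $\nu_0$ so that $J_\nu\subseteq[0,\mu]$ for $\nu<\nu_0$ and $J_\nu\subseteq[\mu,1]$ for $\nu>\nu_0$. By (M1),

$$\min_{\lambda\in J_{\nu_0}}\ \max_{w\in[\theta,\Theta]}\big\{A_i^{\nu_0}(\lambda)-w(\lambda-\mu)\big\}\ge0 .$$

The minimax theorem gives $w_i\in[\theta,\Theta]$ with $A_i^{\nu_0}(\lambda)\ge w_i(\lambda-\mu)$ on $J_{\nu_0}$. Set $v_i=w_i/c_{\nu_0}$ and $u_i=\mu v_i$. Then (3) holds for $\nu=\nu_0$. For $\nu<\nu_0$ we have $c_\nu v_i\ge\Theta$ and $\lambda\le\mu$ on $J_\nu$. For $\nu>\nu_0$ we have $c_\nu v_i\le\theta$ and $\lambda\ge\mu$ on $J_\nu$. In both cases (3) follows from (M1).

Thus $K$ projects onto $X$, and the function (1) satisfies $0\le\psi\le\varphi$. If $\psi(x)\le\lambda$ and $\lambda\in\operatorname{int}J_\nu$, then some $(x,u,v)\in K$ has $u\leqq\lambda v$. Now (3) and (M2) give $\varphi(x)\le\lambda$. □

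## 3 The linear case

**Definition 3.1** A function $\varphi$ has a *polynomial description* on a polytope $Y$ if finitely many points divide $\mathbb R$ into open intervals, on each of which

$$\varphi(x)\le\lambda\iff\exists z:\ A(\lambda)x+B(\lambda)z\leqq b(\lambda)\qquad(x\in Y)$$

for some $A,B,b$ with polynomial entries. The description has *format* $(m,d)$, where $m,d\ge1$, if there are no variables $z$ and each system has at most $m$ rows, of degree at most $d$.

The individual inequalities need not be monotone in $\lambda$. The variables $z$ can always be removed by Fourier–Motzkin elimination: at each step one subdivides the intervals until the coefficients of the eliminated variable have constant sign, and combines rows with positive polynomial multipliers.

In the next two lemmas $Y$ is a polytope with $X\subseteq\operatorname{int}Y$. The function $\varphi:Y\to\mathbb R$ is $L$-Lipschitz, semistrictly quasiconvex and has a description of format $(m,d)$.

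**Lemma 3.1** There are constants $0<\gamma\le\Gamma$ and a subdivision of $[0,1]$ into finitely many compact intervals $I$, each carrying at most $m$ functions $\ell(x,\lambda)$, affine in $x$ and polynomial of degree at most $d$ in $\lambda$, with the following properties. For $x\in X$ and $\lambda\in\operatorname{int}I$, the inequalities $\ell(x,\lambda)\ge0$ together are equivalent to $\varphi(x)\le\lambda$. Moreover,

$$\ell(x,\lambda)\ge\min\{\gamma(\lambda-\varphi(x)),\ \Gamma(\lambda-\varphi(x))\}\qquad(x\in X,\ \lambda\in I). \tag{4}$$

**Proof.** For $\lambda\in[0,1]$ let $C_\lambda=\{x\in Y:\varphi(x)\le\lambda\}$. These nonempty compact sets depend continuously on $\lambda$ in the Hausdorff metric. Continuity from the right follows from compactness. Continuity from the left holds because, by semistrict quasiconvexity, $\{x\in Y:\varphi(x)<\lambda\}$ is dense in $C_\lambda$ for $\lambda>0$.

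Append the inequalities of $Y$ to the given systems. By Cramer's rule the basic solutions are rational in $\lambda$. Subdivide until all basis determinants and all slacks of basic solutions have constant sign on each open interval. On such an interval $C_\lambda$ is the convex hull of finitely many points of $Y$ that depend rationally on $\lambda$. A bounded rational function has no pole on the closure of the interval, so it is Lipschitz there. Together with continuity, this gives a constant $H$ such that

$$\operatorname{dist}(x,C_\lambda)\le H(\mu-\lambda)\qquad(0\le\lambda\le\mu\le1,\ x\in C_\mu). \tag{5}$$

Write a row of the given description as $\ell(x,\lambda)=b(\lambda)-a(\lambda)^Tx\ge0$. Discard the rows that vanish identically, and subdivide so that $(a(\lambda),b(\lambda))\ne0$ in the interior of each interval $I=[s,s']$. Dividing by powers of $\lambda-s$ and $s'-\lambda$, we achieve $(a(\lambda),b(\lambda))\neq0$ on all of $I$. This does not change the solution sets for $\lambda\in\operatorname{int}I$. By continuity, $\ell(\cdot,\lambda)\ge0$ on $C_\lambda$ for every $\lambda\in I$.

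Let $x\in X$, $\mu=\varphi(x)$ and $\lambda\in I$. If $\lambda\le\mu$, then (5) gives $\ell(x,\lambda)\ge H\|a(\lambda)\|(\lambda-\mu)$, which is (4) for large $\Gamma$.

Suppose $\lambda\ge\mu$. Choose $0<\kappa\le\min\{1,1/L\}$ with $X+\kappa\mathbb B\subseteq Y$, and put $r=\kappa(\lambda-\mu)$. Then $x+r\mathbb B\subseteq C_\lambda$, so $\ell(x,\lambda)\ge r\|a(\lambda)\|$. The continuous function $|\ell|+\|a\|$ has no zero on $X\times I$, so it has a positive minimum $c$. Hence $\ell(x,\lambda)\ge r(c-\ell(x,\lambda))$, and $\ell(x,\lambda)\ge cr/2$. This is (4) for small $\gamma$. □

**Lemma 3.2** Let $I$ be one of these intervals. There is $\varepsilon_0>0$ such that every compact interval $J\subseteq I$ of length at most $\varepsilon_0$ carries a local model that is a polytope and has at most $md$ components.

**Proof.** Write $J=[s,s+\varepsilon]$ and $t=(\lambda-s)/\varepsilon$. Define

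$$\beta_k(\lambda)=t^k-t^{k+1}\quad(0\le k<d-1),\qquad \beta_{d-1}(\lambda)=t^{d-1}.$$

These polynomials are nonnegative on $J$, and $\sum_{k\ge j}\beta_k=t^j$. Let $Z$ consist of the points $x\in X$ together with affine functions $A_{\ell,k}$, one for each row $\ell$ and each $k$, such that

$$\ell(x,\lambda)=\sum_{k=0}^{d-1}\beta_k(\lambda)A_{\ell,k}(\lambda)\quad\text{identically in }\lambda. \tag{6}$$

We also bound the coefficients of the $A_{\ell,k}$ by a large constant. Comparing coefficients in (6) gives finitely many linear equations, so $Z$ is a polytope. Property (M2) follows from (6) and Lemma 3.1.

To prove (M1), fix $x$ and $\ell$. Put $\mu=\varphi(x)$ and let $\tau$ be the point of $J$ nearest to $\mu$. Write

$$\ell(x,\lambda)=\ell(x,\tau)+(\lambda-\tau)Q(\lambda),\qquad Q(\lambda)=\sum_{j=0}^{d-1}c_jt^j .$$

Here $c_j=\varepsilon^jQ^{(j)}(s)/j!$, and the derivatives of $Q$ are bounded uniformly in $x\in X$ and $s,\tau\in I$. So $\sum_{j\ge1}|c_j|\le\gamma/2$ if $\varepsilon_0$ is small. Set

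$$A_{\ell,k}(\lambda)=\ell(x,\tau)+(c_0+\dots+c_k)(\lambda-\tau).$$

These functions satisfy (6) and have uniformly bounded coefficients. For $\lambda\in J$,

$$|A_{\ell,k}(\lambda)-\ell(x,\lambda)|\le|\lambda-\tau|\sum_{j\ge1}|c_j|\le\frac\gamma2|\lambda-\mu| .$$

By (4), property (M1) holds with $\theta=\gamma/2$ and $\Theta=\Gamma+\gamma/2$. □

We can now prove the first main result.

**Theorem 3.3** Let $\Omega\subseteq\mathbb R^n$ be open and convex and let $\varphi:\Omega\to\mathbb R$. The following are equivalent:

(i) on every polytope in $\Omega$, the function $\varphi$ has a linear representation by finitely many ratios;

(ii) $\varphi$ is locally Lipschitz, is semistrictly quasiconvex, and has a polynomial description on every polytope in $\Omega$.

If (ii) holds and $\varphi$ has a description of format $(m,d)$ on a polytope $Y\subseteq\Omega$, then $md$ ratios suffice on every polytope $X\subseteq\operatorname{int}Y$.

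**Proof.** "$\Rightarrow$" Let the polytope $K$ represent $\varphi$ on $X$. By Hoffman's error bound [12], the fibre of $K$ over $x\in X$ is Lipschitz in $x$ for the Hausdorff metric. The function $\max_i u_i/v_i$ is Lipschitz on $K$, so $\varphi$ is Lipschitz on $X$.

Let $\varphi(y)<\varphi(x)=\lambda$, and take for $X$ the segment $[x,y]$. Optimal points $(x,u,v)$ and $(y,u',v')$ satisfy $u_i\le\lambda v_i$ and $u_i'<\lambda v_i'$ for all $i$. Every proper convex combination satisfies all these inequalities strictly. This is semistrict quasiconvexity.

Finally, the system $(x,u,v)\in K$, $u\leqq\lambda v$ is a polynomial description.

"$\Leftarrow$" Given $X$, choose a polytope $Y\subseteq\Omega$ with $X\subseteq\operatorname{int}Y$. Then $\varphi$ is Lipschitz on $Y$ and, after elimination, has a description of some format $(m,d)$. We may assume $\varphi(X)=[0,1]$. By Lemmas 3.1 and 3.2, the interval $[0,1]$ can be cut into finitely many intervals carrying local models that are polytopes with at most $md$ components.

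Lemma 2.3 gives a function $\psi$ with a linear representation by $md$ ratios such that $0\le\psi\le\varphi$ and (2) holds for all but finitely many $\lambda\in[0,1]$. If $\psi(x)<\varphi(x)$, one such $\lambda$ lies strictly between these two values, contradicting (2). Hence $\psi=\varphi$. □

The number of ratios depends neither on the Lipschitz constant nor on the number of intervals in the description. It cannot be lowered in general.

**Proposition 3.4** For all $m,d\ge1$ there is a function satisfying (ii), with descriptions of format $(m,d)$, whose linear representations on a certain polytope all use at least $md$ ratios.

**Proof.** Choose $md$ distinct numbers $e_{ij}>1$ and put $g_i(\lambda)=\sum_{j=1}^d(e_{ij}-\lambda)^{-1}$ for $\lambda\in[0,1]$ and $i=1,\dots,m$. These functions have positive derivatives. On $\Omega=\prod_i(g_i(0),g_i(1))$ define $\varphi(x)=\max_ig_i^{-1}(x_i)$. For $0<\lambda<1$ its sublevel sets are given by $x_i\le g_i(\lambda)$, and its strict sublevel sets by the strict inequalities. Clearing denominators shows that (ii) holds with format $(m,d)$.

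Let $X=\prod_i[g_i(1/3),g_i(2/3)]$, and let the polytope $K$ represent $\varphi$ on $X$ by $p$ ratios. For $\lambda\in[1/3,2/3]$,

$$\sum_ig_i(\lambda)=\max\Big\{\sum_ix_i:\ (x,u,v)\in K,\ u\leqq\lambda v\Big\}.$$

Only $p$ rows of this linear program depend on $\lambda$, and they do so affinely. Some basis is optimal for infinitely many $\lambda$. By Cramer's rule, $\sum_ig_i$ is then a rational function with a denominator of degree at most $p$. It has $md$ distinct poles, so $p\ge md$. □

**Remark** None of the three conditions in (ii) follows from the other two. On $\mathbb R$, the function $x^{1/3}$ violates only the first and $\min\{x,0\}$ only the second. On $(0,\infty)$, the function $x^2$ violates only the third, since $\sqrt\lambda$ is not piecewise rational. Its inverse does have linear representations, as $\sqrt x=\min_{t>0}\max\{t,x/t\}$ shows.

For a less evident example, let $\Omega$ be an open convex set of polynomials $P$ of degree at most $d$, each having $P(0)<0<P(1)$ and exactly one zero in $(0,1)$, which is simple. This zero is at most $\lambda\in(0,1)$ exactly when $P(\lambda)\ge0$, and it satisfies (ii) as a function of $P$. It therefore has a linear representation by $d$ ratios on every polytope in $\Omega$, whatever the signs of the coefficients.

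## 4 The semialgebraic case

The sublevel sets may now be curved, so they are no longer controlled by finitely many vertices. We first show that, at all but finitely many levels, every point can be moved along with the family up to an error of second order.

**Lemma 4.1** Let $(D_\lambda)_{\lambda\in I}$ be a semialgebraic family of nonempty compact sets, where $I$ is an open interval. For all but finitely many $\lambda_0\in I$ there are $r,M>0$ such that $[\lambda_0-2r,\lambda_0+2r]\subseteq I$ and the following holds. If $|\tau-\lambda_0|\le r$ and $y\in D_\tau$, then $\|y\|\le M$ and there is a vector $V$ with

$$\|V\|\le M,\qquad \operatorname{dist}(y+\delta V,D_{\tau+\delta})\le M\delta^2\quad(|\delta|\le r). \tag{7}$$

**Proof.** Call $r\in(0,1]$ admissible at $\tau$ if $[\tau-r,\tau+r]\subseteq I$ and every $y\in D_\tau$ has a vector $V$ satisfying (7) with $M=1/r$. Smaller positive numbers are then admissible as well. Let $\rho(\tau)$ be the supremum of the admissible numbers, with $\rho(\tau)=0$ if there are none. Both $\rho$ and $\tau\mapsto\max_{y\in D_\tau}\|y\|$ are semialgebraic, hence continuous outside a finite set. It therefore suffices to show that $\rho$ does not vanish on an interval.

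Suppose that it does. Shrink that interval so that it is compact and the sets $D_\tau$ are uniformly bounded on it. For $\tau$ in it and small $r>0$, choose semialgebraically a point $y(\tau,r)\in D_\tau$ for which no suitable $V$ exists.

Outside a semialgebraic set $S$ of dimension at most one, $y$ is of class $C^3$ and the components of $\partial_\tau^2y$ and $\partial_\tau^3y$ have locally constant signs. Since $\overline S\setminus S$ is finite, some open rectangle $I'\times(0,r_0)$ misses $S$. On this rectangle every component of $y(\cdot,r)$ and of $\partial_\tau y(\cdot,r)$ is convex or concave.

Uniformly bounded convex or concave functions have uniformly bounded derivatives on compact subintervals. Applying this twice, we find an interval $I''\subseteq I'$ on which $\partial_\tau y$ and $\partial_\tau^2y$ are bounded independently of $r$. Let $\tau$ be its midpoint. Since $y(\tau+\delta,r)\in D_{\tau+\delta}$, Taylor's formula shows that $V=\partial_\tau y(\tau,r)$ is suitable for $y(\tau,r)$ when $r$ is small. This is a contradiction. □

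The next lemma is a standard reduction, included for completeness.

**Lemma 4.2** Let $C\subseteq\mathbb R^n$ be a compact spectrahedral shadow of size $k$ with nonempty interior. Then $C$ is the projection of a bounded set $D=\{(x,z):F(x,z)\succeq0\}$, where $F$ has size at most $k$ and is positive definite at some point. The number of variables is at most $k(k+1)/2$.

**Proof.** Take a description of least size and, among these, one with fewest variables. Suppose that $F$ is singular at a relative interior point of $D$. Its kernel at that point is annihilated by $F$ on the whole affine hull of $D$. This hull projects onto $\mathbb R^n$, so it can be parametrized by $x$ and new auxiliary variables. Deleting the common kernel then lowers the size, a contradiction.

Suppose that $D$ is unbounded. Then it has a recession direction $(0,z_0)\ne0$, at which the linear part of $F$ is a matrix $S\succeq0$. If $S=0$, a variable can be removed. If $S\succ0$, then $C=\mathbb R^n$. In the remaining case let $F'$ be the compression of $F$ to $\ker S$. Then $F\succeq0$ implies $F'\succeq0$, and $F'(x,z)\succ0$ implies $F(x,z+tz_0)\succ0$ for large $t$. The points with $F'\succ0$ are dense among those with $F'\succeq0$, and $C$ is closed. So $F'$ is a smaller description of $C$, again a contradiction.

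Since $D$ is bounded, the linear part of $F$ is injective. This bounds the number of variables. □

In the next two lemmas $Y$ is a polytope with $X\subseteq\operatorname{int}Y$, and $\varphi:Y\to\mathbb R$ is $L$-Lipschitz, semialgebraic and quasiconvex. We also consider the additional assumption

$$(S)\qquad\text{the sets }\{x\in Y:\varphi(x)\le\lambda\}\text{ are spectrahedral shadows of size bounded independently of }\lambda.$$

Write $Y=\{x:a_i^Tx\le b_i\ \forall i\}$ with $\|a_i\|=1$. Choose $0<\gamma\le1/L$ such that $a_i^Tx\le b_i-\gamma$ on $X$ for all $i$. For $\lambda\in[0,1]$ we now put

$$C_\lambda=\{x\in Y:\ \varphi(x)\le\lambda,\ \ a_i^Tx\le b_i-\gamma(1-\lambda)\ \forall i\}.$$

These sets are nonempty, compact and convex. A point $x\in X$ lies in $C_\lambda$ exactly when $\varphi(x)\le\lambda$, and

$$C_\mu+\gamma(\lambda-\mu)\mathbb B\subseteq C_\lambda\qquad(0\le\mu\le\lambda\le1). \tag{8}$$

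By a *quadratic curve* we mean a polynomial map of degree at most two in $\lambda$.

**Lemma 4.3** For all but finitely many $\lambda_0\in(0,1)$ there are a compact interval $J\subseteq(0,1)$ with $\lambda_0\in\operatorname{int}J$, a polytope $P\subseteq\bigcap_{\lambda\in J}C_\lambda$, a compact set $\mathcal W\subseteq\operatorname{int}\widehat P$, a constant $H>0$, and a closed convex semialgebraic cone $\mathcal T$ of quadratic curves in $\mathbb R^{n+1}$, such that:

(a) $\xi(\lambda)\in\widehat C_\lambda$ for all $\xi\in\mathcal T$ and $\lambda\in J$;

(b) for all $\tau\in J$ and $x\in C_\tau$ there is an affine map $W$ with $W(J)\subseteq\mathcal W$ such that the curve $\hat x-(\lambda-\tau)W(\lambda)$ belongs to $\mathcal T$;

(c) $\operatorname{dist}(x,C_\tau)\le H(\mu-\tau)$ whenever $\tau\in J$, $\tau\le\mu\le1$ and $x\in C_\mu$.

Under $(S)$, the same statement holds with $\mathcal T$ a spectrahedral shadow.

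**Proof.** *Choice of a family.* In the general case let $D_\lambda=C_\lambda$ and let $\pi$ be the identity.

Under $(S)$, apply Lemma 4.2 to $C_\lambda$, which has interior points for $\lambda>0$ by (8). We obtain sets $D_\lambda=\{y:F_\lambda(y)\succeq0\}$ and a coordinate projection $\pi$ with $\pi D_\lambda=C_\lambda$. Only finitely many sizes and numbers of variables occur, and the conclusion of Lemma 4.2 is a semialgebraic condition on $\lambda$ and the coefficients of $F_\lambda$. After removing finitely many levels, we may thus assume that on each remaining interval the dimensions are constant and the coefficients are semialgebraic $C^2$ functions of $\lambda$.

In either case apply Lemma 4.1 on each interval, and fix a nonexceptional $\lambda_0$ with its constants $r,M$. Put $\sigma=\min\{r,\gamma/(4M)\}$. By (8) there is a polytope $P$ with

$$C_{\lambda_0-\sigma/2}\subseteq\operatorname{int}P,\qquad P\subseteq C_{\lambda_0-\sigma/4}.$$

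We start with $J=[\lambda_0-\sigma/4,\lambda_0+\sigma/4]$ and shrink it around $\lambda_0$ later. The constants below are uniform in $x$ and $\tau$ and are not affected by this shrinking.

If $\mu-\tau\le r/2$, assertion (c) follows by applying (7) at the level $\mu$ and projecting. Otherwise it follows from the boundedness of $Y$.

*A curve through a given point.* Let $\tau\in J$ and $x\in C_\tau$. Choose $y\in D_\tau$ with $\pi y=x$, and $V$ as in (7). The point $w=\pi(y-\sigma V)$ has distance at most $M\sigma^2\le\gamma\sigma/4$ from $C_{\tau-\sigma}$. By (8),

$$w\in C_{\tau-3\sigma/4}\subseteq C_{\lambda_0-\sigma/2}. \tag{9}$$

With $\delta=\lambda-\tau$, define

$$\eta(\lambda)=\hat y-\frac\delta\sigma\,(y-\sigma V,1)=\Big(1-\frac\delta\sigma\Big)(y+\delta V,1)+\frac{\delta^2}\sigma(V,0).$$

By (7) there is a constant $M_1$ with

$$\operatorname{dist}(\eta(\lambda),\widehat D_\lambda)\le M_1\delta^2\qquad(|\delta|\le\sigma/2). \tag{10}$$

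This range includes all $\lambda\in J$. We remove the error by passing to the quadratic curve

$$\zeta(\lambda)=\eta(\lambda)+N\delta^2\hat y_0,$$

where the point $y_0$ and the constant $N$ will be chosen independently of $x$ and $\tau$. The projection of $\zeta$ to $\mathbb R^{n+1}$ is $\hat x-\delta W(\lambda)$, where

$$W(\lambda)=\hat w/\sigma-N\delta\,(\pi y_0,1).$$

By (9), the vectors $\hat w/\sigma$ lie in a fixed compact subset of $\operatorname{int}\widehat P$. Once $y_0$ and $N$ are fixed, we can therefore shrink $J$ so that all values $W(\lambda)$, $\lambda\in J$, lie in a compact set $\mathcal W\subseteq\operatorname{int}\widehat P$. It remains to choose $y_0$ and $N$, and to define $\mathcal T$ for the final $J$.

*The general case.* Take $y_0\in\operatorname{int}P$ and $\varepsilon>0$ with $\hat y_0+\varepsilon\mathbb B\subseteq\widehat P$, and put $N=M_1/\varepsilon$. By (10), $\zeta(\lambda)\in\widehat C_\lambda+\widehat P=\widehat C_\lambda$ on $J$. So we may take for $\mathcal T$ the cone of all quadratic curves satisfying (a).

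*The case $(S)$.* Take $y_0$ with $F_{\lambda_0}(y_0)\succ0$. Choose a basis $(E_i)$ of the symmetric matrices that consists of positive semidefinite matrices and in which $F_{\lambda_0}(y_0)$ has positive coordinates. Let $\widehat F_\lambda$ be the linear map with $\widehat F_\lambda(\hat y)=F_\lambda(y)$. Since $D_\lambda$ is bounded,

$$\widehat D_\lambda=\{(y,t):t\ge0,\ \widehat F_\lambda(y,t)\succeq0\}. \tag{11}$$

Put $G(\lambda)=\widehat F_\lambda(\eta(\lambda))$. For $|\delta|\le\sigma/2$ its first two derivatives are uniformly bounded, and (10) gives $G(\lambda)\succeq-M_2\delta^2I$. By Taylor's formula, the matrix polynomial

$$Q(\lambda)=G(\tau)+\delta G'(\tau)+M_3\delta^2I$$

is positive semidefinite for $|\delta|\le\sigma/2$ if $M_3$ is large. Since $G(\tau)\succeq0$ and $G'(\tau)$ is bounded, a larger $M_3$ makes it positive semidefinite on $\mathbb R$. On $J$ we have

$$\widehat F_\lambda(\zeta(\lambda))-Q(\lambda)=\delta^2\big(NF_\lambda(y_0)+R(\lambda)\big), \tag{12}$$

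with $R$ bounded independently of $N$, $x$ and $\tau$. For large $N$ and short $J$, all coordinates of (12) in the basis $(E_i)$ are nonnegative on $J$.

Let $U$ be the space of functions on $J$ spanned by $f$, $\lambda f$ and $\lambda^2f$, where $f$ is the constant $1$ or an entry of a coefficient matrix of $F_\lambda$. Let $\mathcal G$ be the cone of matrix functions $Q+\sum_if_iE_i$, where $f_i\in U_+$ and $Q$ is a matrix polynomial of degree at most two that is positive semidefinite on $\mathbb R$. By Theorem 2.2, $\mathcal G$ is a spectrahedral shadow.

Consider all quadratic curves $(y(\lambda),t(\lambda))$ such that $t\in U_+$ and $\lambda\mapsto\widehat F_\lambda(y(\lambda),t(\lambda))$ belongs to $\mathcal G$. Let $\mathcal T$ be the closure of the set of their projections $(\pi y(\lambda),t(\lambda))$. This convex cone is a spectrahedral shadow. It satisfies (a) by (11) and the closedness of $\widehat C_\lambda$. The coordinates of (12) belong to $U_+$, and the last component $1-\delta/\sigma+N\delta^2$ of $\zeta$ is positive on $J$. Hence the projection of $\zeta$ lies in $\mathcal T$, which proves (b). □

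**Lemma 4.4** Each interval $J$ from Lemma 4.3 carries a semialgebraic local model. If $\mathcal T$ is a spectrahedral shadow, so is the model.

**Proof.** Let $e_1,\dots,e_k$ be the vertices of $P$, and let $\bar e\in\operatorname{int}P$ be their mean. Let $\beta_0,\beta_1$ be the affine functions that equal $1$ at one endpoint of $J$ and $0$ at the other. Let $Z$ consist of the points $x\in X$ together with affine functions $A_{ji}$, whose coefficients are bounded by a large constant, such that the curve

$$\hat x-\sum_{j=0}^1\sum_{i=1}^k\beta_j(\lambda)A_{ji}(\lambda)\,\hat e_i \tag{13}$$

belongs to $\mathcal T$. This set is compact, convex and of the stated kind. If $\lambda\in J$ and all $A_{ji}(\lambda)\ge0$, then $\hat x\in\widehat C_\lambda+\widehat P=\widehat C_\lambda$. This proves (M2).

Fix $x\in X$. Put $\mu=\varphi(x)$ and let $\tau$ be the point of $J$ nearest to $\mu$. We claim that

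$$\hat x-c(\tau-\mu)(\bar e,1)=t\,(x',1)\quad\text{for some }x'\in C_\tau, \tag{14}$$

with $c$ and $t=1-c(\tau-\mu)$ in a fixed compact subinterval of $(0,\infty)$.

If $\mu\le\tau$, take $c=\min\{1/2,\gamma/(2\operatorname{diam}Y)\}$. Then $1/2\le t\le1$ and

$$\|x'-x\|=c(\tau-\mu)\|x-\bar e\|/t\le\gamma(\tau-\mu),$$

so $x'\in C_\tau$ by (8).

If $\mu>\tau$, take $c=H/\varepsilon$, where $\bar e+\varepsilon\mathbb B\subseteq P$. By Lemma 4.3(c), $x=x''+c(\mu-\tau)b$ with $x''\in C_\tau$ and $\|b\|\le\varepsilon$. The left side of (14) equals $(x'',1)+c(\mu-\tau)(\bar e+b,1)$, which lies in $\widehat C_\tau$. Moreover $1\le t\le1+c$. This proves the claim.

Apply Lemma 4.3(b) to $x'$ and $\tau$. Since $\mathcal W$ is a compact subset of $\operatorname{int}\widehat P$, a fixed small positive multiple of $\sum_i\hat e_i$ can be subtracted from any of its points without leaving $\widehat P$. Each point of $\mathcal W$ is therefore a combination of the $\hat e_i$ with coefficients in a fixed compact subinterval of $(0,\infty)$; the upper bound comes from the last coordinate. Using this at the two endpoints of $J$, write $W(\lambda)=\sum_{j,i}\beta_j(\lambda)w_{ji}\hat e_i$, and set

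$$A_{ji}(\lambda)=\frac ck(\tau-\mu)+t\,w_{ji}(\lambda-\tau).$$

By (14), the curve (13) equals $t\big((x',1)-(\lambda-\tau)W(\lambda)\big)$, so it belongs to $\mathcal T$. The numbers $c/k$ and $tw_{ji}$ lie in a fixed interval $[\theta,\Theta]\subseteq(0,\infty)$. For $\lambda\in J$, the numbers $\tau-\mu$ and $\lambda-\tau$ do not have opposite signs, and their sum is $\lambda-\mu$. This gives (M1). □

The second main result follows.

**Theorem 4.5** Let $Y$ be a polytope, let $\varphi:Y\to\mathbb R$ be Lipschitz, semialgebraic and quasiconvex, and let $X\subseteq\operatorname{int}Y$ be a polytope. There is a finite set $E\subseteq\mathbb R$ with the following property. For every compact set $\Lambda\subseteq\mathbb R\setminus E$ there is a function $\psi\le\varphi$ on $X$ that has a semialgebraic representation by finitely many ratios and satisfies

$$\psi(x)\le\lambda\Leftrightarrow\varphi(x)\le\lambda,\qquad\psi(x)<\lambda\Leftrightarrow\varphi(x)<\lambda\qquad(x\in X,\ \lambda\in\Lambda). \tag{15}$$

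In particular, $\psi(x)=\varphi(x)$ whenever $\varphi(x)\in\Lambda$. If $(S)$ holds, then $E$ and the functions $\psi$ can be chosen so that the representations are semidefinite.

**Proof.** We may assume $\varphi(X)=[0,1]$. Let $E$ consist of $0$, $1$ and the levels excluded in Lemma 4.3. If $\Lambda$ misses $[0,1]$, take $\psi=0$. Otherwise cover $\Lambda\cap[0,1]$ by the interiors of finitely many intervals from Lemma 4.3. Cut their union into compact intervals with disjoint interiors, each contained in one of the original intervals.

Lemmas 4.4 and 2.3 give a function $\psi$ with a representation of the required kind and $0\le\psi\le\varphi$. The implication (2) holds at all but finitely many levels in a neighbourhood of $\Lambda\cap[0,1]$. Applying it at levels that decrease to $\lambda$ gives the first equivalence in (15). Applying it at a level between $\psi(x)$ and $\lambda$ gives the second. For $\lambda\notin[0,1]$ both follow from $0\le\psi\le\varphi\le1$. □

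The sublevel sets of a function with a semidefinite representation are spectrahedral shadows of bounded size. So an assumption like $(S)$ is necessary, at least on $X$ and at the levels in $\Lambda$. The set $E$ cannot be omitted either, even when $\varphi$ decreases at a uniform rate in a fixed direction.

**Proposition 4.6** There is a locally Lipschitz semialgebraic function $\varphi:\mathbb R^2\to\mathbb R$ that is quasiconvex and semistrictly quasiconvex, satisfies $(S)$ on every polytope, and obeys $\varphi(x_1,x_2+t)\le\varphi(x)-t/4$ for $t\ge0$, but does not agree near the origin with any function of the form (1).

**Proof.** Define

$$G_\lambda(s)=\begin{cases}s^2-4\lambda,&\lambda\le0,\\ \max\{s^2-4\lambda,\ \sqrt\lambda\,s-2\lambda\},&\lambda\ge0.\end{cases}$$

For $\lambda>0$ the second term attains the maximum exactly when $-\sqrt\lambda\le s\le2\sqrt\lambda$, and there its derivative in $\lambda$ lies in $[-5/2,-1]$. So $\lambda\mapsto G_\lambda(s)$ is continuous and piecewise smooth, with slopes in $[-4,-1]$.

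Let $\varphi(x)$ be the unique $\lambda$ with $G_\lambda(x_1)=x_2$. Its sublevel sets are the epigraphs of the convex functions $G_\lambda$, and its strict sublevel sets are their interiors. Each epigraph is given by a matrix inequality of size at most three. These facts and the bounds on the slopes give all the listed properties of $\varphi$.

For $\mu>0$ let $y_\mu=(-\sqrt\mu,-3\mu)$. Then $\varphi(y_\mu)=\mu$. For $\lambda=11\mu/40$,

$$G_\lambda(-\sqrt\mu/4)\ge-\Big(\frac{\sqrt{1.1}}8+\frac{11}{20}\Big)\mu>-\frac34\mu ,$$

and therefore $\varphi(y_\mu/4)>11\mu/40$.

Suppose that $K$ represents a function equal to $\varphi$ near the origin. For small $\mu$ choose $(y_\mu,u^\mu,v^\mu)\in K$ with $u^\mu\leqq\mu v^\mu$. Along some sequence $\mu\downarrow0$ these points converge to a point $(0,u^0,v^0)\in K$, with $u^0\leqq0$ and all $v_i^0>0$. Combining the two points with weights $1/4$ and $3/4$ gives, along this sequence,

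$$\varphi(y_\mu/4)\le\max_i\frac{\mu v_i^\mu}{v_i^\mu+3v_i^0}=\Big(\frac14+o(1)\Big)\mu .$$

This is a contradiction. □

## 5 Farkas-type results

Once a representation is available, the method of [3] applies to functions that were not given as ratios. In this section $X$, $\varphi$, $K$ and $\lambda$ are as in one of the following situations:

- $K$ is a linear representation of $\varphi$ on $X$ from Theorem 3.3, and $\lambda\in\mathbb R$;
- $K$ represents the function $\psi$ from Theorem 4.5, and $\lambda\in\Lambda$.

Let $p$ be the number of ratios and $\Delta_p$ the unit simplex in $\mathbb R^p$. The set $K$ does not depend on the constraint map $h$ below.

**Theorem 5.1** Let $h:\mathbb R^n\to\mathbb R^l$ have convex components and satisfy $(CQ)$. The following are equivalent:

(i) $x\in X,\ h(x)\leqq0\ \Rightarrow\ \varphi(x)\ge\lambda$;

(ii) there are $r\in\Delta_p$, $x^*\in\mathbb R^n$ and $q\geqq0$ such that

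$$\sigma_K(x^*,-r,\lambda r)+(q^Th)^*_X(-x^*)\le0 . \tag{16}$$

**Proof.** By Theorem 3.3 or by (15), assertion (i) says that $\max_i(u_i-\lambda v_i)\ge0$ on the nonempty compact convex set $\{(x,u,v)\in K:h(x)\leqq0\}$. By the minimax theorem, this holds if and only if there is $r\in\Delta_p$ such that

$$f_r(x)=\inf\{r^T(u-\lambda v):(x,u,v)\in K\}$$

is nonnegative on $\{x\in X:h(x)\leqq0\}$. The function $f_r$ is proper and convex, has domain $X$, and satisfies $f_r^*(x^*)=\sigma_K(x^*,-r,\lambda r)$. Theorem 2.1 completes the proof. □

In the linear case this yields a dual problem that is again a generalized fractional program, with concave numerators and linear denominators.

**Corollary 5.2** Let $\varphi$ satisfy assertion (ii) of Theorem 3.3, and let $(x^j,u^j,v^j)$ be the vertices of a linear representation on $X$. For every $h$ with convex components satisfying $(CQ)$,

$$\min_{\substack{x\in X\\ h(x)\leqq0}}\varphi(x)=\max_{\substack{r\in\Delta_p,\ x^*\in\mathbb R^n\\ q\geqq0}}\ \min_j\ \frac{r^Tu^j-x^{*T}x^j-(q^Th)_X^*(-x^*)}{r^Tv^j}.$$

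**Proof.** The support function of $K$ is a maximum over its vertices, and $r^Tv^j>0$. Hence (16) says that $\lambda$ is at most each of the displayed ratios. Apply Theorem 5.1 at every level $\lambda$. □

## 6 Conclusions

We have characterized the functions on an open convex set that are, on every polytope, values of generalized linear fractional programs. For descriptions of format $(m,d)$, the worst-case number of ratios is exactly $md$. Lipschitz semialgebraic quasiconvex functions have fractional representations on interior polytopes, exact on compact sets of levels avoiding a finite set, and under $(S)$ these are generalized eigenvalue problems.

Two limitations remain. Although the number of ratios in Theorem 3.3 is sharp, the number of linear constraints in our construction depends on the constants of Lemma 3.1, so we claim no gain in running time. Also, the exceptional set in Theorem 4.5 may contain the minimum value of $\varphi$. Proposition 4.6 shows that there can be a real obstruction at an exceptional level, and we do not know a necessary and sufficient condition for its absence.
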